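# The Exact Semi-Streaming Threshold for Fair Partially Monotone BP Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study one-pass maximization of the sum of an $m$-monotone suBmodular function and a suPermodular function (a BP function) under lower and upper quotas on arbitrarily many groups. Without lower quotas, the best ratio attainable for a submodular function in near-linear memory is known to be $0.3178\ldots$ for every $m$. We determine how lower quotas change this. For every $m\in(0,1]$, the optimal ratio is the unique $\rho\in(0,m)$ satisfying $m/\rho=1+m+\ln(m/\rho)+\rho\ln(1/m)$. A deterministic algorithm with unrestricted running time attains $\rho-\varepsilon$ while storing $\mathcal O(\varepsilon^{-1}k\log(k/\varepsilon))$ elements, where $k$ bounds the solution size. It keeps this ratio for BP functions of supermodular curvature at most $1-(1-\rho)m$. Conversely, beating $\rho+\varepsilon$ requires $k^{1+\Omega(1/\log\log k)}$ bits, even with a single positive lower quota.

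**Key words:** submodular maximization; monotonicity ratio; fairness; streaming model; space lower bound

## 1 Introduction

Many selection tasks reward a set through a function with diminishing returns. Write $B(e|S)=B(S\cup\{e\})-B(S)$. A function $B\colon 2^N\to\mathbf R^+$ is submodular if $B(e|S)\geqslant B(e|T)$ whenever $S\subseteq T$ and $e\notin T$. It is supermodular if the reverse inequality always holds.

A submodular function may lose value when elements are added. The monotonicity ratio [2] limits this loss: $B$ is $m$-monotone if $B(T)\geqslant mB(S)$ for all $S\subseteq T$.

Yang et al. [1] combined partial monotonicity with BP objectives [3] and group fairness [4]. In their problem, elements arrive in a stream, and the goal is to maximize a sum $B+P$ over sets that respect a lower and an upper quota in every group. For an optimal set $O$ and supermodular curvature $\kappa$, their Theorem 4 states the guarantee
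$$\Big(\frac{(1-\kappa)^4}{(2-2\kappa+\kappa^2)^2}-\mathcal O(\varepsilon)\Big)\big(m_BB(O)+m_PP(O)\big),$$
where $m_B$ and $m_P$ are the two monotonicity ratios. For $P=0$ and $m=m_B$, this is a ratio of about $m/4$.

The problem has two sources of loss. The first is memory. With upper quotas alone, the optimal ratio in near-linear memory is $\rho_\star=0.3178\ldots$, whether or not $B$ is monotone [5, 6]. The second comes from lower quotas: a mandatory element may arrive last and erase all but a fraction $m$ of the value collected. Running the algorithm of Ref. [5] and then filling the quotas gives $\rho_\star m$.

We ask whether the two losses really multiply, and what the true ratio is. The answer is the unique root $\rho=\rho(m)\in(0,m)$ of
$$\frac m\rho=1+m+\ln\frac m\rho+\rho\ln\frac1m. \tag{1}$$
Our results are as follows.

- We give a deterministic one-pass algorithm that returns a fair set of value at least $\rho B(O)+\frac{(1-\kappa)\rho}{(1-\rho)m}P(O)-\varepsilon\,\mathrm{OPT}$. It stores $\mathcal O(\varepsilon^{-1}k\log(k/\varepsilon))$ elements for any number of groups, and it works for the bases of any matroid (Theorem 1).
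- We prove that no randomized one-pass algorithm with $k\,\mathrm{polylog}(n)$ bits beats $\rho+\varepsilon$ on streams of length $n$. This holds even if $P=0$ and only one lower quota is positive (Theorem 2).

Thus $\rho(m)$ is the exact threshold whenever $\kappa\leqslant1-(1-\rho)m$. It exceeds $\rho_\star m$ for every $m<1$, and as $m\to0$,
$$\rho(m)=m\Big(1-(1+o(1))\sqrt{2m\ln(1/m)}\Big).$$

| $m$ | 1 | 0.9 | 0.5 | 0.1 | 0.01 |
|---|---|---|---|---|---|
| $\rho_\star m$ | 0.318 | 0.286 | 0.159 | 0.0318 | 0.00318 |
| $\rho(m)$ | 0.318 | 0.296 | 0.194 | 0.0546 | 0.00752 |

The threshold concerns memory. Like the optimal non-monotone algorithms of Refs. [5, 8], and unlike the algorithm of Ref. [1], ours uses time exponential in the number of stored elements.

**Paper organization.** Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 presents the algorithm, and Section 5 proves the matching lower bound. Section 6 concludes.

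## 2 Related Work

Bai and Bilmes [3] introduced BP maximization and supermodular curvature. Mualem and Feldman [2] studied the monotonicity ratio offline, and they trace its definition to Iyer's thesis.

Under a cardinality constraint, the one-pass threshold is $1/2$ [7, 9], also for non-monotone functions when time is unrestricted [8]. Under a matroid constraint, Feldman et al. [6] improved the monotone ratio $1/4$ [10] to $\rho_\star$. Hajiaghayi et al. [5] recently proved that $\rho_\star$ is optimal in near-linear memory. They also attained it for non-monotone functions with unlimited queries. The value $\rho(1)=\rho_\star$ is therefore due to Refs. [5, 6], and our contribution is the range $m<1$.

El Halabi et al. [4] introduced fair streaming submodular maximization. They reduced the monotone case to a matroid constraint. They also showed that one mandatory element can rule out every constant ratio for general non-monotone functions, which is the endpoint $m=0$.

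We borrow several ideas. The levels in our algorithm follow Ref. [6], and the use of small fractional masses followed by exhaustive search follows Ref. [8]. Replacing $P$ by reweighted singleton values appears in Ref. [1]. Our lower bound follows the architecture of Ref. [5]: sellers, buyers, a price walk, offers on returns, and keys disclosed late. Its rounds adapt Ref. [7], its labels adapt Refs. [14, 15], and its mandatory element comes from Ref. [4].

The new ingredients are the three-part solution in Section 4.2 and the matching three-piece function in Section 5.1, together with the choice of its parameters in Section 5.2. We prove everything we need about the borrowed constructions.

## 3 Preliminary

We write $a^+=\max\{a,0\}$, and $\operatorname{med}$ denotes the median of three numbers.

**Definition 1** A non-negative set function $B$ is $m$-monotone if $B(T)\geqslant mB(S)$ for all $S\subseteq T$.

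**Definition 2** A non-negative supermodular function $P$ with $P(\varnothing)=0$ has curvature at most $\kappa$ if $P(\{e\})\geqslant(1-\kappa)P(e|N\setminus\{e\})$ for every $e$.

Such a function satisfies $P(e|S)\geqslant P(\{e\})\geqslant0$ for $e\notin S$, an inequality also used in Ref. [1]. It is therefore monotone, and only the monotonicity ratio of $B$ matters. With $w(S)=\sum_{e\in S}P(\{e\})$, we have
$$(1-\kappa)P(S)\leqslant w(S)\leqslant P(S). \tag{2}$$

**Fair $m$-monotone BP maximization problem.** The ground set $N$ has $n$ elements and is partitioned into groups $N_j$. A set $S$ is *fair* if $|S|\leqslant k$ and $\ell_j\leqslant|S\cap N_j|\leqslant u_j$ for all $j$. We assume that a fair set exists. The goal is to maximize $B+P$ over fair sets, where $B$ is $m$-monotone and submodular and $P$ is as in Definition 2. The optimal value is $\mathrm{OPT}$.

Elements arrive once, in adversarial order, each with its group and an $\mathcal O(\log n)$-bit name. The parameter $m$ is known, and the quotas are held in a read-only table. An algorithm may query $B$ and $P$ on sets of elements that have already arrived. Constants in $\mathcal O(\cdot)$ may depend on $m$.

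**The threshold.** The function $\rho\mapsto\rho(1+m+\ln(m/\rho)+\rho\ln(1/m))$ increases strictly on $(0,m]$, from $0$ to a value above $m$. So Eq. (1) has a unique root, and $\rho<m/(1+m)$. Put $\beta=\ln(m/\rho)$ and $L=\ln(1/m)$. Then Eq. (1) reads
$$m-\rho-\rho\beta=\rho(m+\rho L), \tag{3}$$
or equivalently $\mathrm e^\beta-1-\beta=m+\rho L$. For $m<1$ the right side of the last equation is below $m(1+L)<1$, which gives $\rho>\rho_\star m$. As $m\to0$, the same equation gives $\beta^2/2\sim mL$, which is the expansion in Section 1.

**Proposition 1** Let $f$ be non-negative and submodular, and let $A$ be a fixed set.

(a) [11] If a random set $U$ contains each element outside $A$ with probability at most $p$, then $\mathbb E f(A\cup U)\geqslant(1-p)f(A)$.

(b) [12] If $U'$ keeps each element of a fixed set $U$ independently with probability $p$, then $\mathbb E f(A\cup U')\geqslant(1-p)f(A)+pf(A\cup U)$.

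(c) [13] If $U$ includes elements independently, with a probability vector in the polytope of a matroid, then some independent set in the support of that vector has value at least $\mathbb E f(U)$.

**Proposition 2** [4] The subsets of fair sets are exactly the sets $S$ with $|S\cap N_j|\leqslant u_j$ for all $j$ and $\sum_j\max\{|S\cap N_j|,\ell_j\}\leqslant k$. They form a matroid.

Add a group of $k$ dummy elements with quotas $0$ and $k$, ignored by $B$ and $P$. The matroid $\mathcal M$ of Proposition 2 then has rank $k$, and its bases are the fair sets padded with dummies. It suffices to optimize over the bases of a matroid. We discard loops on arrival.

## 4 Fair $m$-Monotone BP Maximization under Streaming

**Theorem 1** Let $m\in(0,1]$ and $\varepsilon\in(0,1/2)$, and let $O$ be an optimal base of a matroid of rank $k$. For a suitable $\delta=\Theta(\varepsilon)$, Algorithm 1 stores $\mathcal O(\varepsilon^{-1}k\log(k/\varepsilon))$ elements and returns a base $S$ with
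$$B(S)+P(S)\geqslant\rho B(O)+\frac{(1-\kappa)\rho}{(1-\rho)m}P(O)-\varepsilon\,\mathrm{OPT}.$$

### 4.1 Level-based algorithm

For small $\delta>0$, set
$$\lambda=\frac1{(1-\rho)m},\qquad h=\beta+\rho L,\qquad\gamma=\mathrm e^\delta,$$
$$t_1=\lceil\beta/\delta\rceil,\qquad t_2=t_1+\lceil L/\delta\rceil,\qquad p=\frac1{t_1+\rho(t_2-t_1)}.$$
Then $h\leqslant\delta/p\leqslant h+2\delta$ and $\rho\lambda<1$. Equation (3) becomes
$$(1-\rho)(m-\rho)=\rho(h+\rho). \tag{4}$$

The algorithm keeps disjoint independent *reserves*, which will complete a solution at little loss. Other elements compete for places in *levels*. Level $i\in\mathbf Z$ is an independent set $A_i$. It is *live* while $\gamma^i\geqslant\delta\Delta/k$, where $\Delta$ tracks the largest singleton value of $B+\lambda w$.

**Algorithm 1 Reserves and levels**

1. Set $\Delta\leftarrow0$. Let $R_1,\ldots,R_{\lceil1/\delta\rceil}$ and all $A_i$ be empty.
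2. For each arriving element $e$:
   - Set $\Delta\leftarrow\max\{\Delta,B(\{e\})+\lambda w(e)\}$, and discard the levels that are no longer live.
   - If some $R_j+e$ is independent, add $e$ to one such $R_j$ and go to the next element.
   - Let $d_e$ be the expected $B$-marginal of $e$ on a random set containing each $e'\in\bigcup_iA_i$ independently with probability $x_{e'}$. Set $\omega_e\leftarrow d_e^++\lambda w(e)$.
   - If some live level $i$ has $\gamma^i\leqslant\omega_e$ and $A_i+e$ independent, add $e$ to the highest such level and set $x_e\leftarrow p\gamma^{\,i-\lfloor\log_\gamma\omega_e\rfloor}$.
3. Return the best base made of stored elements.

Since $\omega_e\leqslant\Delta$, only $\mathcal O(\delta^{-1}\log(k/\delta))$ levels are nonempty. This gives the memory bound. Besides the elements, it suffices to keep the index of the lowest live level and two small integers per element.

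An element placed in level $i$ satisfies
$$x_e\leqslant p,\qquad p\gamma^i\leqslant x_e\omega_e\leqslant p\gamma^{i+1}. \tag{5}$$
We put $x_e=0$ for elements never placed in a level.

### 4.2 Analysis

From now on, $\Delta$, "live" and "stored" refer to the end of the stream. Every singleton extends to a base and $1/\lambda\leqslant m$, so $\Delta\leqslant\lambda\,\mathrm{OPT}$. If $\Delta=0$, then $B(O)=w(O)=0$, and the theorem follows from Eq. (2). Otherwise, let $i_0$ be the lowest live level, so that $k\gamma^{i_0}\leqslant\gamma\delta\Delta$.

Let $F$ be the set of elements refused by the reserves. Every reserve spans $F$. Choose a base $Z\subseteq O\setminus F$ of the contraction $\mathcal M/F$, and put $O'=O\setminus Z$ and $\mathcal M'=\mathcal M/Z$. The set $Z$ is stored, and it plays the role of the mandatory elements. The set $O'$ and all the levels are independent in $\mathcal M'$.

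Let $U$ contain each element $e$ independently with probability $x_e$, including the elements of discarded levels. Order $O'$ arbitrarily, and for $o\in O'$ define
$$b_o=\mathbb E\,B(o\,|\,U\cup Z\cup O'_{<o}),\qquad\nu_o=b_o^++\lambda w(o).$$
By independence, $b_o=(1-x_o)b'_o$, where $b'_o$ is the same expectation with $U-o$ in place of $U$.

For the analysis only, we enlarge the levels. For each $o\in O'$ in turn, add a *copy* of $o$ to every live level $i$ with $\gamma^i\leqslant\nu_o$ that does not yet span $o$ in $\mathcal M'$. The *entries* of a live level are its original elements and its copies. An entry of level $i$ has weight $p\gamma^i$. Let $X$ be the total weight of all entries.

**Lemma 1** Only stored elements receive copies, and
$$\sum_{o\in O'}\nu_o\leqslant(h+\mathcal O(\delta))X+\mathcal O(\delta)\mathrm{OPT}.$$

**Proof** Suppose that $o$ is not stored. Submodularity gives $b'_o\leqslant d_o$, so $\nu_o\leqslant\omega_o$. Every live level $i$ with $\gamma^i\leqslant\omega_o$ spanned $o$ on its arrival, since otherwise $o$ would have entered a level at least $i$ and would still be stored. Hence $o$ receives no copy.

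After the enlargement, each live level $i$ spans the independent set $\{o\in O':\nu_o\geqslant\gamma^i\}$, so it has at least that many entries. Summing geometric series gives
$$X\geqslant\frac p{\gamma-1}\sum_{o\in O'}(\nu_o-\gamma^{i_0}).$$
The claim follows from $(\gamma-1)/p=h+\mathcal O(\delta)$. ■

Process the entries in order of decreasing level. Put each into the first of the sets $I_1,I_2,\ldots$ in which it preserves independence in $\mathcal M'$. Entries of the same element are treated as parallel.

**Lemma 2** The weight $X_t$ of the entries outside $I_1\cup\cdots\cup I_t$ is at most $\gamma^{-t}X$.

**Proof** The entries of level $i$ outside $I_1\cup\cdots\cup I_{t-1}$ are independent. They are spanned by the entries of $I_t$ of level at least $i$. Hence the number of them that also lie outside $I_t$ is at most the number of entries of $I_t$ of level greater than $i$. Multiplying by $p\gamma^i$ and summing over $i$ gives $X_t\leqslant(X_{t-1}-X_t)/(\gamma-1)$, that is, $X_t\leqslant X_{t-1}/\gamma$. ■

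Call an entry of $I_t$ *top* if $t\leqslant t_1$, *middle* if $t_1<t\leqslant t_2$, and *deep* otherwise. By Lemma 2, the top entries weigh at least $(1-\rho/m)X$, and the deep entries weigh at most $\rho X$. Our solution uses the top entries in full and the middle entries at rate $\rho$, and it drops the deep entries.

Let $U_1$ and $U_2$ consist of the elements of $U$ whose original entries are top and middle, respectively. Independently of $U$, let $V$ contain each $o\in O'$ independently with probability $v_o$, equal to $p$ times its number of top copies. Note that $v_o\leqslant pt_1\leqslant1$.

The next lemma uses partial monotonicity to protect the top entries from $Z$.

**Lemma 3** We have
$$(1-\rho)\,\mathbb EB(Z\cup V\cup U_1)+\mathbb Ew(V\cup U_1)\geqslant(1-\rho)(m-\rho)X-p\,w(O).$$

**Proof** Let $U_1^+=\{e\in U_1:d_e>0\}$ and $V^+=\{o\in V:b_o>0\}$. Build $U_1^+$ in arrival order. The predecessors of an element $e$ in this set were in the levels when $e$ arrived. So $e$ contributes at least $x_ed_e$ in expectation.

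Next add $V^+$ in the order of $O'$. An element $o$ with $b_o>0$ is absent from $U_1^+$ with probability at least $1-x_o$, independently of the other elements. It therefore contributes at least $v_o(1-x_o)b'_o=v_ob_o$. By $m$-monotonicity,
$$\mathbb EB(Z\cup V\cup U_1)\geqslant m\,\mathbb EB(U_1^+\cup V^+)\geqslant m\Big(\sum_{e\text{ top}}x_ed_e^++\sum_ov_ob_o^+\Big),$$
where the first sum is over original entries.

Also, $\mathbb Ew(V\cap U_1)\leqslant p\,w(O)$. The left side of the lemma is thus at least
$$\frac1\lambda\Big(\sum_{e\text{ top}}x_e\omega_e+\sum_ov_o\nu_o\Big)-p\,w(O).$$
By Eq. (5) and the rule for copies, the bracket is at least the weight of the top entries. Finally, $(1-\rho/m)/\lambda=(1-\rho)(m-\rho)$. ■

**Lemma 4** We have
$$\mathbb EB(Z\cup V\cup U_1\cup U_2)\geqslant B(O)+\lambda w(O')-(h+\rho+\mathcal O(\delta))X-\mathcal O(\delta)\mathrm{OPT}.$$

**Proof** Add the remaining elements of $U$ to $Z\cup V\cup U_1\cup U_2$ in arrival order. When $e$ is added, all earlier elements of $U$ are present, so the expected increase is at most $x_ed_e^+\leqslant x_e\omega_e$. By Eq. (5), the deep elements contribute at most $\gamma\rho X$. The discarded levels contribute at most
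$$pk\sum_{i<i_0}\gamma^{i+1}\leqslant p\gamma^2\Delta=\mathcal O(\delta)\mathrm{OPT}.$$

For the resulting set, submodularity and Proposition 1(a) give
$$\begin{aligned}\mathbb EB(Z\cup U\cup V)&\geqslant\mathbb EB(Z\cup U)+\sum_ov_ob_o\\&=\mathbb EB(O\cup U)-\sum_o(1-v_o)b_o\geqslant(1-p)B(O)-\sum_ob_o^+.\end{aligned}$$
Now substitute $\sum_ob_o^+=\sum_o\nu_o-\lambda w(O')$ and apply Lemma 1. ■

**Proof of Theorem 1** Let $U_2'$ keep each element of $U_2$ independently with probability $\rho$, and put $W=V\cup U_1\cup U_2'$. Elements belong to $W$ independently, with probabilities dominated by
$$p\sum_{t\leqslant t_1}\mathbf 1_{I_t}+\rho p\sum_{t_1<t\leqslant t_2}\mathbf 1_{I_t}.$$
By the choice of $p$, this is a convex combination of independent sets of $\mathcal M'$.

Let $\Phi=\mathbb E(B+w)(Z\cup W)$. Proposition 1(c) and Lemma 1 give a stored independent set $I\supseteq Z$ with $(B+w)(I)\geqslant\Phi$. Each $Z\cup R_j$ spans $\mathcal M$, so $I$ extends to a base inside $I\cup R_j$. The reserves are disjoint. Applying Proposition 1(a) to a uniformly random $j$, and then Eq. (2), we see that the output has value at least $(1-\delta)\Phi$.

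By Proposition 1(b),
$$\Phi\geqslant(1-\rho)\mathbb EB(Z\cup V\cup U_1)+\mathbb Ew(V\cup U_1)+\rho\,\mathbb EB(Z\cup V\cup U_1\cup U_2)+w(Z).$$
Since $(1-\delta)\Phi\leqslant\mathrm{OPT}$, Lemma 3 shows that $X=\mathcal O(\mathrm{OPT})$. Now insert Lemmas 3 and 4. The main terms in $X$ cancel by Eq. (4), leaving
$$\Phi\geqslant\rho B(O)+\rho\lambda w(O')+w(Z)-\mathcal O(\delta)\mathrm{OPT}.$$
The theorem follows from $\rho\lambda<1$ and Eq. (2). ■

## 5 A Matching Lower Bound

**Theorem 2** For all $m\in(0,1]$ and $\varepsilon>0$, there is $c_0>0$ such that the following holds for infinitely many $k$. Every randomized one-pass algorithm with at most $k^{1+c_0/\log\log k}$ bits of memory has expected value at most $(\rho+\varepsilon)\mathrm{OPT}$ on some instance with $n=k^{1+o(1)}$. In this instance $P=0$, every upper quota is $1$, and exactly one lower quota is positive.

The instance consists of *sellers*, which own the groups, and *buyers*, which carry the value. Each element encodes a guess of keys that are disclosed later. The optimum uses correct guesses, while a small memory retains almost only wrong ones. We bound the value of wrong guesses by a constant for each buyer plus a charge for each seller.

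Notation introduced in Section 4 is not carried over, and constants may now depend on $\varepsilon$.

### 5.1 Effect of the mandatory element

For $Y>0$, $\eta\in[m,1]$ and $z\in[0,\infty]$, define
$$\psi(z)=\int_0^z\operatorname{med}(m\mathrm e^{-v},Y,\eta\mathrm e^{-v})\,\mathrm dv,$$
$$a(Y)=\int_0^\infty(m\mathrm e^{-v}-Y)^+\mathrm dv,\qquad b(Y,\eta)=\psi(\infty).$$
The function $\psi$ is increasing and concave, and $m\leqslant b(Y,\eta)\leqslant1$. Its integrand is at most $\min\{Y,1\}+(m\mathrm e^{-v}-Y)^+$, so
$$\psi(z)\leqslant a(Y)+\min\{Y,1\}\,z. \tag{6}$$

Consider elements $e$ with numbers $\theta_e\in[0,1]$. At most one of them is *distinguished*, and it must have $\theta_e=\eta$. Put $z_e=\infty$ for the distinguished element and $z_e=-\ln(1-\theta_e)$ for the others. Let $e_0$ be one further element. For $S\not\ni e_0$, define
$$f(S)=1-\prod_{e\in S}(1-\theta_e),\qquad f(S+e_0)=\psi\Big(\sum_{e\in S}z_e\Big). \tag{7}$$

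**Lemma 5** The function $f$ is non-negative, submodular and $m$-monotone.

**Proof** Both expressions in Eq. (7) are non-negative, monotone and submodular in $S$. For submodularity, it remains to check that $f(e|S+e_0)\leqslant f(e|S)$ for $e\notin S$.

If $S$ contains the distinguished element, the left side is zero. Otherwise, let $z=\sum_{e'\in S}z_{e'}$, so that $f(e|S)=\theta_e\mathrm e^{-z}$. If $e$ is not distinguished, the left side is at most $\int_z^{z+z_e}\mathrm e^{-v}\mathrm dv=\theta_e\mathrm e^{-z}$. If $e$ is distinguished, it is at most $\int_z^\infty\eta\mathrm e^{-v}\mathrm dv=\theta_e\mathrm e^{-z}$.

Since $f(\varnothing)=f(\{e_0\})=0$, it follows that $f(S+e_0)\leqslant f(S)$. Also, $\psi(z)\geqslant m(1-\mathrm e^{-z})$ gives $f(S+e_0)\geqslant mf(S)$. These two bounds and the monotonicity in $S$ imply $m$-monotonicity. ■

### 5.2 A random walk with offers

Fix a rational $\gamma>1$ close to $1$, and an integer $D\geqslant1$ with
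$$\gamma\rho\leqslant m\gamma^{-D}<\gamma^2\rho.$$
Let $(h_t)_{t\geqslant0}$ start at $0$ and take independent steps, equal to $+1$ with probability $1/(1+\gamma)$ and to $-1$ otherwise. Almost surely $h_t\to-\infty$. The *climb* at time $t$ is $G_t=\max_{t'\geqslant t}h_{t'}-h_t$. Since $\gamma^{h_t}$ is a martingale, $\Pr[G_t\geqslant g]=\gamma^{-g}$ for integers $g\geqslant0$.

We define *offers* by the deficit-filling rule of Ref. [5]. Offer number $0$ is made at time $0$. After an offer at time $t$, let $v_1<v_2<\cdots$ be the later visits to height $h_t-1$, and put $v_0=t$. Let $g_{i,l}$ be the maximum height during $[v_i,v_l]$, measured from $h_t-1$. With $\varphi(g)=(1-\gamma^{g-D})^+$, define $p_1,p_2,\ldots$ successively by
$$\sum_{i=1}^lp_i\,\varphi(g_{i,l})=\varphi(g_{0,l}). \tag{8}$$
This determines $p_l$, because $g_{l,l}=0$ and $\varphi(0)>0$.

**Lemma 6** The numbers $p_l$ are non-negative and sum to at most $1$. If $g_{0,l}\geqslant D$, then $p_l=0$. Moreover, $\sum_lp_l\varphi(G_{v_l})=\varphi(G_t+1)$.

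**Proof** We use induction on $l$. Clearly $p_1\geqslant0$. For $l\geqslant2$, put $y=\varphi(g_{l-1,l})$. Then
$$\sum_{i<l}p_i\varphi(g_{i,l})=\sum_{i<l}p_i\min\{\varphi(g_{i,l-1}),y\}\leqslant\min\{\varphi(g_{0,l-1}),y\}=\varphi(g_{0,l}),$$
so $p_l\geqslant0$. If $\varphi(g_{0,l})=0$, then Eq. (8) forces $p_l=0$. Otherwise, Eq. (8) and $\varphi(g_{i,l})\geqslant\varphi(g_{0,l})$ give $p_1+\cdots+p_l\leqslant1$. The final identity is Eq. (8) at the last visit, after which the walk stays below $h_t-1$. ■

The next offer is made at $v_l$ with probability $p_l$. With the remaining probability, there is no further offer. We implement this with one independent uniform *coin* per time step: if still waiting at $v_l$, make the offer with probability $p_l/(1-\sum_{i<l}p_i)$. The offers up to time $t$ then depend only on the steps and coins up to $t$.

An offer followed immediately by $D$ upward steps is the last one. So the number $R$ of the last offer is almost surely finite. Call an offer *low* if its climb is less than $D$, and let $\nu$ be the number of low offers. Define
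$$Y=m\gamma^{(G_0-D)^+-\nu},\qquad\eta=\min\{1,Y\gamma^{R+1}\}.$$
Since $\nu\leqslant R+1$, we have $\eta\in[m,1]$.

**Lemma 7** Suppose that offer $r$ is made at time $t$. If it is low, then $Y\leqslant m\gamma^{-r-1}$. Otherwise, $Y=m\gamma^{G_t-D-r}$. In both cases,
$$\mathbb E[\,Y\mid\text{all steps, and the coins up to }t\,]=m\gamma^{G_t-D-r}. \tag{9}$$

**Proof** From one offer to the next, the climb grows by at most one. If an offer is not low, Lemma 6 shows that the next offer precedes the future maximum, so the climb grows by exactly one. Hence the low offers come first, and the first offer that is not low has climb $\max\{D,G_0\}$. If offer $r$ is not low, it follows that $G_t=\max\{D,G_0\}+r-\nu$, which proves the claim in this case.

If offer $r$ is low, then $Y=m\gamma^{-r-\nu_t}$, where $\nu_t\geqslant1$ counts the low offers from time $t$ on. Fix the walk. For each time $t$, let $\alpha(t)$ be the mean of $\gamma^{-\nu_t}$ for the process started with an offer at $t$. Then $\alpha(t)=1$ if $G_t\geqslant D$, and otherwise
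$$\alpha(t)=\gamma^{-1}\Big(1-\sum_lp_l\big(1-\alpha(v_l)\big)\Big).$$
By Lemma 6, $1-\varphi(G_t)$ satisfies the same equations. They define a contraction in the supremum norm, so their bounded solution is unique. Thus $\alpha(t)=\gamma^{G_t-D}$ when $G_t<D$. ■

The next lemma is where Eq. (1) enters the lower bound.

**Lemma 8** Let $c_\infty=m\gamma^{-D}\,\mathbb E[\eta\gamma^{-R}]$. Then $\mathbb Ea(Y)+c_\infty\leqslant\gamma^3\rho\,\mathbb Eb(Y,\eta)$.

**Proof** Put $\zeta=(R+1)\ln\gamma$, $V=\mathbb E[\eta\mathrm e^{-\zeta}]$ and $X=\mathbb E\int_0^\zeta\mathrm e^{-z}\mathrm dz$. The choice of $D$ gives $c_\infty\leqslant\gamma^3\rho V$.

For $z\geqslant\zeta$ we have $m\mathrm e^{-z}\leqslant\eta\mathrm e^{-z}\leqslant Y$. For $z\leqslant\zeta$ we have $\min\{Y,\eta\mathrm e^{-z}\}=\min\{Y,\mathrm e^{-z}\}$. Therefore
$$a(Y)=\int_0^\zeta(m\mathrm e^{-z}-Y)^+\mathrm dz,\qquad b(Y,\eta)=\eta\mathrm e^{-\zeta}+\int_0^\zeta\operatorname{med}(m\mathrm e^{-z},Y,\mathrm e^{-z})\,\mathrm dz.$$

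Fix $z$ and let $r=\lfloor z/\ln\gamma\rfloor$, so that $\gamma^{-r-1}<\mathrm e^{-z}\leqslant\gamma^{-r}$. The event $z<\zeta$ says that offer $r$ is made. Condition on this event and on the climb $G$ of that offer. By Lemma 7, the first integrand has mean at most $\mathrm e^{-z}(m-m\gamma^{G-D})^+$. The second integrand is at least $\mathrm e^{-z}\operatorname{med}(m,m\gamma^{G-D},1)$.

Offers are made at stopping times. Hence, given that offer $r$ is made, $G$ has the law of $\lfloor\xi/\ln\gamma\rfloor$, where $\xi$ is exponential with mean $1$. Under this coupling, $m\gamma^{G-D}\geqslant\rho\mathrm e^\xi$. It follows that
$$\mathbb Ea(Y)\leqslant X\,\mathbb E(m-\rho\mathrm e^\xi)^+=X(m-\rho-\rho\beta),$$
$$\mathbb Eb(Y,\eta)-V\geqslant X\,\mathbb E\operatorname{med}(m,\rho\mathrm e^\xi,1)=X(m+\rho L).$$
By Eq. (3), $\mathbb Ea(Y)\leqslant\rho(\mathbb Eb(Y,\eta)-V)$. Adding the bound on $c_\infty$ completes the proof. ■

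We now pass to quantities that depend only on the first $\tau$ steps and coins. Let $\hat R$ be the number of the last offer made by time $\tau$, and call its time the *buying time*. Let $\hat\eta\in[m,1]$ be the conditional mean of $\eta$ given the first $\tau$ steps and coins. Put
$$c=m\gamma^{-D}\,\mathbb E[\hat\eta\gamma^{-\hat R}],\qquad\bar b=\mathbb Eb(Y,\hat\eta)\geqslant m.$$

For an integer $M$, the *selling time* is the first time at which the walk has height $\min\{M,\max_{t\leqslant\tau}h_t\}$. The *price* $\pi$ is $\gamma$ raised to this height, and $\bar\pi=\mathbb E\pi\geqslant1$. The *charge*, which depends on the whole walk, is
$$\Gamma=\min\{c\gamma^{G_0},\gamma^M\}/\bar\pi.$$

**Lemma 9** One can choose $\gamma$, $M$ and $\tau$ so that $\mathbb Ea(Y)+\mathbb E\Gamma\leqslant(\rho+\varepsilon/2)\bar b$.

**Proof** As $\tau\to\infty$, martingale convergence and bounded convergence give $c\to c_\infty>0$, $\bar b\to\mathbb Eb(Y,\eta)$, and
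$$\bar\pi\to\mathbb E\gamma^{\min\{G_0,M\}}=1+M(1-1/\gamma).$$
Choose an integer $M_0\geqslant0$ with $c_\infty\gamma^{M_0}\geqslant1$. The limit of $\mathbb E\Gamma$ is then at most
$$c_\infty\,\frac{1+(M+M_0)(1-1/\gamma)}{1+M(1-1/\gamma)},$$
which tends to $c_\infty$ as $M\to\infty$. By Lemma 8, it suffices to take $\gamma$ close to $1$, then $M$ large, and then $\tau$ large. ■

### 5.3 The hard instance

Fix the parameters of Lemma 9. Let $T$ and $\mu$ be large integers, let $\varepsilon'>0$ be small, and put $T'=T+2\tau$. Let $Q$ be a positive integer such that $Q/(1+\gamma)$ is an integer. All these are constants, and the instance grows with an integer $d$.

**Keys and labels.** There is a family $\mathcal K$ of $K=2^{\Theta(d)}$ vectors in $\{0,1\}^{d'}$, with $d'=\Theta(d)$, such that each has $d$ ones and any two share at most $\varepsilon'd$ ones. To obtain it, take a Gilbert–Varshamov code of length $d$ and relative distance $1-\varepsilon'$ over an alphabet of size $\lceil2/\varepsilon'\rceil$, and replace each symbol by its indicator vector. We call these vectors *keys*.

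For a key $u$ and a point $y\in\mathbf Z_{Qd}^{d'}$, regard $\langle y,u\rangle$ as a number in $\{0,\ldots,Qd-1\}$. The *$u$-digit* of $y$ is $\lfloor\langle y,u\rangle/d\rfloor$. A digit encodes an upward step if it is less than $Q/(1+\gamma)$, and a downward step otherwise. The sets $\{y,y+u,\ldots,y+(Q-1)u\}$, where $y$ has $u$-digit $0$, partition the space. We call them *$u$-lines*. Each contains every $u$-digit once.

A *label* is a tuple $x=(x_1,\ldots,x_{T'})$ of such points, and $\Lambda$ is the set of labels. A key vector $j\in\mathcal K^{T'}$ reads $T'$ steps from $x$, taking step $l$ from the $j_l$-digit of $x_l$. Products of $j_l$-lines partition $\Lambda$ into *$j$-cells*. Each cell contains every digit sequence once.

**Buyers and sellers.** For each start $\sigma\in\{0,\ldots,T+\tau-1\}$ and each label $x$, there is one buyer and one seller $(\sigma,x)$. Let $n_0=(T+\tau)|\Lambda|$ be the number of each. The dates $\tau,\ldots,\tau+T-1$ are *active*.

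The objective will be an expectation over the following independent auxiliary variables:

- a coin $\omega_{l,u}$ for each $l\leqslant T'$ and $u\in\mathcal K$;
- an infinite *tail* of further steps and coins;
- a variable $\chi_{t,j}$, uniform in $\{1,\ldots,\mu^2\}$, for each active date $t$ and key vector $j$;
- the randomness used below to choose owners.

Under a key vector $j$, agent $(\sigma,x)$ runs the process of Section 5.2 on the steps $l=\sigma+1,\ldots,T'$ read from $x$, with coins $\omega_{l,j_l}$, followed by the tail. Its *$j$-date* is $\sigma$ plus its buying or selling time. The $j$-dates and the quantities $\hat R$, $\hat\eta$ and $\pi$ do not depend on the tail.

Fix a $j$-cell $C$ and an active date $t$. All starts $t-\tau,\ldots,t$ occur, and the digits are uniform on $C$. Hence the sellers with label in $C$ and $j$-date $t$ have total price $|C|\bar\pi$. Similarly, the expected number of such buyers is $|C|$, and under $j$,
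$$\sum_{\text{buyers in }C}\mathbb E\big[\mathbf 1\{j\text{-date}=t\}\,\hat\eta\,m\gamma^{-D-\hat R}\big]=|C|\,c. \tag{10}$$
Each buyer in $C$ with $j$-date $t$ chooses one of these sellers as its *$j$-owner*. A seller of price $\pi$ is chosen with probability $\pi/(|C|\bar\pi)$.

**The stream.** A *round* is a pair $(t,i)$ with $t$ active and $1\leqslant i\leqslant\mu^2-\mu$. Draw a true key vector $J\in\mathcal K^{T'}$, and a key $I_{t,i}\in\mathcal K$ for each round, all uniformly and independently.

The rounds arrive in lexicographic order. Round $(t,i)$ lists, in lexicographic order, the elements
$$e=(\sigma,x,i;\,t,j,u)$$
for all sellers $(\sigma,x)$, all $u\in\mathcal K$, and all $j$ with $j_l=J_l$ for $l\leqslant t$. This element belongs to group $(\sigma,x,i)$, whose quotas are $0$ and $1$. The last element is $e_0$, alone in a group whose quotas are both $1$.

Let $k=n_0(\mu^2-\mu)+1$ be the number of groups. The name of each element also carries an independent uniform *tag* in $\{1,\ldots,Kk\}$, which does not affect values. The tags prevent an algorithm from naming an element that it has forgotten.

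**The objective.** Fix a buyer and the auxiliary variables. For $e=(\sigma,x,i;t,j,u)$, put $\theta_e=0$ unless the buyer has $j$-date $t$ and $j$-owner $(\sigma,x)$. In that case, with the buyer's $\hat\eta$ computed under $j$, put
$$\theta_e=\begin{cases}\hat\eta\,\mathbf 1\{\chi_{t,j}=i\},&u=I_{t,i};\\[1mm]\hat\eta\,\mathbf 1\{\chi_{t,j}\geqslant i\}/(\mu^2-i+1),&u\neq I_{t,i}.\end{cases} \tag{11}$$
In both cases, the mean over $\chi_{t,j}$ is $\hat\eta/\mu^2$.

At most one element has $j=J$, $u=I_{t,i}$ and $\theta_e>0$. We make it distinguished. The buyer's function is given by Eq. (7), with the parameters $Y$ and $\hat\eta$ computed under $J$.

Let $B$ be the sum, over all buyers, of the expectations of these functions over the auxiliary variables. Given the keys, $B$ is deterministic. By Lemma 5, it is non-negative, submodular and $m$-monotone. The ownership probabilities give
$$B(\{e\})\leqslant\gamma^M/\mu^2. \tag{12}$$

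### 5.4 Analysis of the instance

**Lemma 10** For every choice of keys, $\mathrm{OPT}\geqslant T|\Lambda|(1-1/\mu)\bar b$.

**Proof** Take $e_0$. For each seller $(\sigma,x)$ with an active $J$-date $t$, and each $i$, take $(\sigma,x,i;t,J,I_{t,i})$. This set is fair. A buyer with active $J$-date $t$ receives its distinguished element whenever $\chi_{t,J}\leqslant\mu^2-\mu$, and it is then worth $b(Y,\hat\eta)$. For each buying time, exactly $T$ starts give an active date. Summing over starts and labels proves the bound. ■

Call $e=(\sigma,x,i;t,j,u)$ *lucky* if $u=I_{t,i}$, or if $j_l=J_l$ for some $l>t$. Call a label $x$ *safe* if, for every $l$, the residue of $\langle x_l,J_l\rangle$ modulo $d$ lies in $[Q\varepsilon'd,\,d-Q\varepsilon'd)$. At most a fraction $2T'(Q\varepsilon'+1/d)$ of the labels are unsafe. An element is *plain* if it is not lucky and its label is safe.

**Lemma 11** If $S$ consists of plain elements, at most one per group, then
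$$B(S+e_0)\leqslant n_0\big(\mathbb Ea(Y)+\mathbb E\Gamma\big).$$

**Proof** Fix a plain element $e=(\sigma,x,i;t,j,u)$, and let $C$ be the $j$-cell of $x$. We may assume that its seller has $j$-date $t$, since otherwise $\theta_e$ is always zero.

For $y\in C$ and $l>t$, the point $y_l$ differs from $x_l$ by an integer multiple of $j_l$, with coefficient of absolute value less than $Q$. Since $j_l\neq J_l$, this shifts the inner product with $J_l$ by less than $Q\varepsilon'd$. As $x$ is safe, the $J_l$-digit is unchanged. Under $J$, therefore, all agents in $C$ take the same steps after date $t$. Condition on the steps of the tail, and let $G$ be their common climb at date $t$.

Consider a buyer in $C$, and condition also on the coins $\omega_{l,j_l}$. Suppose that its $j$-date is $t$, and compute $\hat R$ and $\hat\eta$ under $j$. The vectors $j$ and $J$ agree up to $t$, so under $J$ the buyer also makes offer $\hat R$ at date $t$. Its later coins under $J$ are independent of the conditioning, because $j_l\neq J_l$ for $l>t$. By Eq. (9), its parameter $Y$ under $J$ has conditional mean $m\gamma^{G-D-\hat R}$.

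Now use Eq. (10), the ownership probabilities, and the mean of Eq. (11). Bounding $\min\{Y,1\}$ once by $Y$ and once by $1$, we obtain
$$\sum_{\text{buyers}}\mathbb E\big[\min\{Y,1\}\theta_e\mid\text{tail steps}\big]\leqslant\frac{\pi}{\mu^2\bar\pi}\min\{c\gamma^G,1\},$$
where $\pi$ is the seller's price under $j$. This price is $\gamma$ raised to the seller's height at date $t$, and that height is the same under $j$ and $J$. Hence $\pi\leqslant\gamma^M$ and $\pi\gamma^G\leqslant\gamma^{G_0}$, where $G_0$ refers to the seller's walk under $J$. The right side is thus at most $\Gamma/\mu^2$, with $\Gamma$ the seller's charge under $J$.

A plain element is not distinguished and has $\theta_e\leqslant1/(\mu+1)$. So $z_e\leqslant(1+1/\mu)\theta_e$, and Eq. (6) gives
$$B(S+e_0)\leqslant n_0\mathbb Ea(Y)+(1+1/\mu)\sum_{e\in S}\sum_{\text{buyers}}\mathbb E\big[\min\{Y,1\}\theta_e\big].$$
Each seller has at most $\mu^2-\mu$ elements in $S$. It therefore contributes at most its expected charge to the last term. These expected charges sum to $n_0\mathbb E\Gamma$. ■

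**Lemma 12** An algorithm with $s$ bits of memory outputs at most $(T'+T\mu^2)(s+2)/K$ lucky elements of the stream in expectation.

**Proof** Say that $I_{t,i}$ is *disclosed* just after round $(t,i)$. Say that $J_l$ is disclosed just before the first round with $t\geqslant l$, or just before $e_0$ if there is no such round.

We first show that, before a key is disclosed, neither the stream nor the oracle answers depend on it. This is clear for $J_l$, because the values of sets without $e_0$ are defined without reference to $J$.

For $I_{t,i}$, consider a set of elements from rounds up to $(t,i)$. Fix a buyer and all auxiliary variables except the $\chi_{t,j}$. The mean of $\prod_e(1-\theta_e)$ factors over $j$. If $\chi_{t,j}<i$, the elements of round $(t,i)$ with guess $j$ have $\theta_e=0$. On the event $\chi_{t,j}\geqslant i$, the only factor that can vary with $\chi_{t,j}$ is that of the element of this round with $u=I_{t,i}$. Its conditional mean is $1-\hat\eta/(\mu^2-i+1)$, which equals the factor for any other $u$. So the value does not depend on $I_{t,i}$.

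Now choose one key. Fix all other keys, the random bits of the algorithm, and the tags of all possible elements that follow the disclosure. Call an element *early* if it precedes the disclosure and carries a guess for this key. The guess is $j_l$ for the key $J_l$, and it is $u$ in round $(t,i)$ for the key $I_{t,i}$.

For each of the $2^s$ memory states at the disclosure and each possible value of the key, run the algorithm to the end, answering queries without regard to tags. Record the early elements of its output that guess this value, together with their claimed tags. Each state thus yields at most $Kk$ predictions of tags, and these do not depend on the actual early tags.

For a fixed state, the probability that at least $r$ predictions are correct is at most
$$\binom{Kk}r(Kk)^{-r}\leqslant2^{1-r}.$$
By a union bound over states, the expected maximum number of correct predictions is at most $\sum_{r\geqslant1}\min\{1,2^{s+1-r}\}=s+2$.

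The true key is uniform, and it is independent of the early tags and of the actual state. So the expected number of early output elements that guess it correctly is at most $(s+2)/K$. Summing over the at most $T'+T\mu^2$ keys proves the lemma. ■

**Proof of Theorem 2** Suppose that $s\leqslant k\sqrt K$. By Lemma 12, the output contains $o(k)$ lucky elements in expectation as $d\to\infty$. It has at most one element per group, so at most $(2T'Q\varepsilon'+o(1))k$ of its elements have unsafe labels.

Bound the contribution of these two kinds of elements by Eq. (12) and submodularity. Bound the rest by Lemmas 9 and 11. The expected value of the output is then at most
$$n_0\Big((\rho+\varepsilon/2)\bar b+\gamma^M\big(2T'Q\varepsilon'+o(1)\big)\Big).$$
Divide by the bound of Lemma 10, which holds for every instance, and use $\bar b\geqslant m$. For some choice of keys and tags, the ratio of the algorithm is at most
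$$\frac{T+\tau}T\cdot\frac\mu{\mu-1}\Big(\rho+\frac\varepsilon2+\frac{\gamma^M}m\big(2T'Q\varepsilon'+o(1)\big)\Big).$$
This is below $\rho+\varepsilon$ if we take $T$ and $\mu$ large, then $\varepsilon'$ small, and then $d$ large.

Finally, $\log k=\Theta(d\log d)$ and $\log K=\Theta(d)$. Hence $\sqrt K\geqslant k^{c_0/\log\log k}$ for some $c_0>0$, and $n\leqslant kTK^{T'+1}=k^{1+o(1)}$. ■

## 6 Conclusion

We determined the optimal one-pass ratio in near-linear memory for fair maximization of an $m$-monotone submodular function, for every $m\in(0,1]$. The same ratio is optimal for BP functions of curvature at most $1-(1-\rho)m$. The loss from limited memory and the loss from lower quotas do not multiply: as $m$ tends to zero, the ratio is asymptotic to $m$.

Two questions remain open. We do not know whether $\rho(m)$ can be reached with polynomially many queries when $m<1$. For larger curvature, Theorem 1 still gives the ratio $(1-\kappa)\rho/((1-\rho)m)-\varepsilon$, but we do not claim that this is optimal.
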